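\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algcompatible}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\theoremstyle{definition}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\klo}{\underline{\kappa}}
\newcommand{\kup}{\overline{\kappa}}

\begin{document}
\title{Min-Cut Laws for Privacy Amplification by Client Sampling with Stateful Clients at High Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Differentially private federated learning (DPFL) relies on client sampling to reduce the noise it needs. The usual analysis treats each round as a fresh subsampled mechanism. This is not justified when clients keep state, such as personal heads, because the state remembers earlier sampling decisions. We study the worst-case client-level privacy loss over all stateful local rules, with $T$ rounds, noise multiplier $\sigma$, and secret cohorts drawn independently from an arbitrary fixed design. At high noise, the loss is bounded on both sides by cuts, which measure how well linear regression on the participation of some clients predicts that of the rest. Our lower bound applies to every design. Our upper bound is uniform in $T$ and the model dimension, and applies whenever every subset of a possible cohort is possible, as with independent dropouts. The bounds meet for such designs if they are exchangeable or nonpositively correlated, and also for fixed-size and cluster sampling. In these cases, for fixed $\delta$, the optimal $\epsilon$ is $(2\kappa+o(1))T/\sigma^2$ as $\sigma$ and $T/\sigma^2$ grow, where $\kappa$ is a minimum cut computed from pairwise inclusion probabilities alone. Under the same support condition, and at every fixed value of $T/\sigma^2$, a client keeps the limiting R\'enyi guarantee of Poisson sampling if and only if its participation is uncorrelated with that of every other client.
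\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}\label{sec:intro}}
Federated learning (FL) trains a shared model from updates that clients compute on their own data. Client-level differential privacy (DP) is obtained by clipping these updates and adding Gaussian noise to their sum~\cite{mcmahan}. The noise is kept small through amplification by sampling. If a client takes part in each round with secret probability $r$, the R\'enyi privacy cost of a round is of order $r^2/\sigma^2$, compared with $r/\sigma^2$ when participation is public~\cite{abadi,wang,mtz}.

Many FL methods handle heterogeneous data by letting clients keep state, such as personal heads~\cite{collins,pillutla} or control variates~\cite{scaffold,noble}. DP$^2$-FedSAM, proposed by Zhang, Guo, and Gong~\cite{source}, is one example. Its heads change only when their owners are sampled, and its privacy analysis adds up the subsampled Gaussian bound over the rounds. However, composition requires a guarantee for each round given the earlier \emph{outputs}. A head also depends on the earlier \emph{cohorts}, which are hidden. Later updates can therefore disclose the randomness that protected earlier ones.

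A safe response is to assume that the observer knows when every other client took part. This costs nothing under independent (Poisson) sampling. Other designs make participation dependent, for instance through capacity limits, strata, clusters, or a shared seed. The clients can then know a great deal about one another, but they can communicate only through the noisy aggregate. How much of that knowledge can reach the observer?

We answer this question for a fixed design at high noise. Let $B_j$ indicate that client $j$ is sampled. For a set $K$ of clients and $k\in K$, let $\hat B_k$ be the least-squares affine predictor of $B_k$ from the indicators outside $K$. For the main families of designs, the factor $r^2$ for client $i$ must be replaced by exactly
\begin{equation}\label{eq:kappa}
\kappa_i=\min_{K\ni i}\ \E\Big(\sum_{k\in K}\hat B_k\Big)^2 .
\end{equation}
The formula has two features. 1) It is a minimum cut. Memory turns the clients into a relay network, and the leakage is limited by its bottleneck. 2) It involves only pairwise inclusion probabilities. Higher-order dependence has no effect at leading order, even in designs where the other clients' participation determines that of client $i$.

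Our contributions are as follows.
\begin{itemize}
\item We prove a cut upper bound on the R\'enyi privacy loss of every stateful protocol at large $\sigma$, uniformly in the number of rounds and the dimension. It needs a regularity condition, which independent dropouts guarantee. We also prove a cut lower bound for every design, for large $\sigma$ and $T/\sigma^2$.
\item We show that the bounds meet at~\eqref{eq:kappa} for fixed-size sampling, cluster sampling, and exchangeable or nonpositively correlated designs with dropouts.
\item Under the same regularity condition, we show that pairwise independence is necessary and sufficient for the high-noise R\'enyi guarantee of Poisson sampling, at every fixed privacy level.
\end{itemize}

Section~\ref{sec:prelim} describes the model. Section~\ref{sec:method} introduces cuts and a relay protocol. Section~\ref{sec:theory} gives the theorems, and Section~\ref{sec:eval} evaluates them on common designs. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss related work and conclude.

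\section{Preliminaries}\label{sec:prelim}
\begin{table}[t]
\caption{Main notation.}\label{tab:notation}
\centering
\begin{tabular}{cl}
\toprule
Notation & Meaning\\
\midrule
$N$, $T$ & Numbers of clients and rounds\\
$i$ & Client whose data are replaced\\
$\mu$ & Sampling design\\
$B_j^t$, $r_j$ & Participation indicator and its mean\\
$u_j^t$, $Y^t$ & Clipped update, noisy aggregate\\
$\sigma$, $\lambda$ & Noise multiplier, and $\lambda=T/\sigma^2$\\
$K$, $J$ & A cut and its complement\\
$\hat B_k$ & Affine predictor of $B_k$ from $B_J$\\
$\Gamma_K(v)$ & Value of the cut $K$ in directions $v$\\
$\rho_i(\alpha)$, $\epsilon_i(\delta)$ & Worst-case privacy parameters\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Federated Learning with Stateful Clients}
A \emph{sampling design} is a law $\mu$ of $B=(B_1,\dots,B_N)\in\{0,1\}^N$. We write $r_j=\E B_j$ and identify binary vectors with sets. The cohorts $B^1,\dots,B^T$ are independent draws from $\mu$. In units of the clipping threshold, round $t$ releases
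\begin{equation}\label{eq:model}
Y^t=\sum_{j=1}^N B_j^tu_j^t+\sigma Z^t,
\end{equation}
where the $Z^t\sim\mathcal N(0,I_d)$ are fresh and $\|u_j^t\|\le1$.

The update $u_j^t$ may be any measurable function of the client's earlier indicators $B_j^1,\dots,B_j^{t-1}$, the earlier releases $Y^1,\dots,Y^{t-1}$, and an independent private seed. These functions form the \emph{rule} of client $j$, which is determined by its data. A \emph{protocol} consists of one rule per client. Table~\ref{tab:notation} lists the main notation.

DP$^2$-FedSAM is such a protocol. Its design is uniform over cohorts of a fixed size, $Y^t$ is the rescaled increment of the shared model, and each head is a function of the arguments listed above.

\subsection{Differential Privacy}
For $\alpha>1$, the R\'enyi divergence is $D_\alpha(P\|P')=\frac1{\alpha-1}\log\E_{P'}(dP/dP')^\alpha$.

\begin{definition}[Worst-case privacy]
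Two protocols are \emph{$i$-neighbors} if they differ only in the rule of client $i$. Let $P,P'$ range over the laws of $(Y^1,\dots,Y^T)$ for all $i$-neighbors in all dimensions. Define $\rho_i(\alpha)=\sup D_\alpha(P\|P')$. Define $\epsilon_i(\delta)$ as the least $\epsilon\ge0$ such that $P(E)\le e^\epsilon P'(E)+\delta$ for all such pairs and all events $E$.
\end{definition}

\begin{lemma}[Standard facts~\cite{mironov,erven}]\label{lem:facts}
$D_\alpha$ is nondecreasing in $\alpha$, additive on products, and lower semicontinuous under weak convergence of both arguments. It satisfies data processing, and $e^{(\alpha-1)D_\alpha}$ is jointly convex. Bounds on conditional divergences that hold for every history add over rounds. Moreover,
\[
\epsilon_i(\delta)\le\rho_i(\alpha)+\log(1/\delta)/(\alpha-1).
\]
\end{lemma}

Write $\Delta_A(P,P')=\sup_{1<\alpha\le A}D_\alpha(P\|P')/\alpha$.

\begin{lemma}[Chaining]\label{lem:chain}
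If $k_1,\dots,k_n>1$ and $\sum_l1/k_l=1$, then $\Delta_A(P_0,P_n)\le\sum_{l}k_l\Delta_{k_lA}(P_{l-1},P_l)$.
\end{lemma}
\begin{IEEEproof}
Bun and Steinke~\cite{bun} show that, for $k,\alpha>1$,
\[
D_\alpha(P\|P')\le\tfrac{k\alpha}{k\alpha-1}D_{\frac{k\alpha-1}{k-1}}(P\|R)+D_{k\alpha}(R\|P').
\]
This gives the case $n=2$, with $k_1=k/(k-1)$ and $k_2=k$. The general case follows by induction.
\end{IEEEproof}

\subsection{Attack Model and Privacy Goal}
The observer knows the design and the rules of all clients other than $i$, and sees every $Y^t$. It does not see the cohorts, their realized sizes, or any client state. In particular, it is not the party that draws the sample. The total noise variance does not depend on the cohort, and clients learn about the noise only through~\eqref{eq:model}. Our goal is to determine how $\rho_i$ and $\epsilon_i$ depend on $\mu$. All limits keep $N$ and $\mu$ fixed.

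\section{Methodology}\label{sec:method}
This section explains how state creates a channel between clients, defines the cuts that measure it, and gives a protocol that uses it.

\subsection{The Impact of State}
Suppose the updates stay constant for $n$ rounds. The observer can average the releases to estimate $\sum_kr_ku_k$. Client $j$ can also form the average
\begin{equation}\label{eq:psi}
\psi_j=\frac1n\sum_tB_j^tY^t,\qquad \E\psi_j=\sum_k\E[B_jB_k]\,u_k .
\end{equation}
After subtracting $r_j$ times the public average, it holds an estimate of $\sum_k\mathrm{Cov}(B_j,B_k)u_k$. Its own participation history thus acts as a key to a private channel from each client correlated with it. A stateful client can store what it hears and pass it on in later updates.

\subsection{Cuts Measure the Leakage}
A \emph{cut} is a set $K\subseteq[N]$ containing $i$, and $J=[N]\setminus K$. For $k\in K$, let $\hat B_k$ be the orthogonal projection of $B_k$ in $L^2(\mu)$ onto the span of $1$ and $\{B_j:j\in J\}$. For vectors $v=(v_1,\dots,v_N)$ in the unit ball of $\R^N$, put
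\begin{equation}
\Gamma_K(v)=\E\Big\|\sum_{k\in K}\hat B_kv_k\Big\|^2 .
\end{equation}
This is the energy of the part of the signal from $K$ that is visible in the public average and in the averages~\eqref{eq:psi} of the clients in $J$. It depends on $\mu$ only through the numbers $\E[B_jB_k]$. Setting every $v_k$ to the same unit vector gives the expression in~\eqref{eq:kappa}.

\subsection{Alarm Relay Algorithm}
Algorithm~\ref{alg:alarm} pushes information across all cuts at once. A \emph{calm} client sends $-v_j$, and an \emph{alarmed} client sends $v_j$. When everyone is calm, $\psi_j$ has mean
\[
\bar\psi_j=-\sum_k\E[B_jB_k]v_k .
\]
A client that sees a different value becomes alarmed and stays so. The observer runs the same test under the index $j=0$, with $B_0\equiv1$. For an alarm to go unnoticed, the noise must hide it from the observer and from all calm clients in nearly every block.

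\begin{algorithm}[t]
\caption{Alarm Relay}\label{alg:alarm}
\textbf{Input:} Directions $v$, number of blocks $L$, tolerance $\tau$, and the initial status of client $i$. All others start calm.
\begin{algorithmic}[1]
\FOR{each of $L$ blocks of $n=\lfloor T/L\rfloor$ rounds}
\STATE A sampled client $j$ sends $-v_j$ if calm, else $v_j$
\STATE The observer and the calm clients compute $\psi_j$ in~\eqref{eq:psi}
\STATE Test $j$ passes if $\|\psi_j-\bar\psi_j\|\le\tau$
\STATE Each calm client whose test fails becomes alarmed
\ENDFOR
\STATE All clients send $0$ in any remaining rounds
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}
We prove the lower bounds in this section and the upper bound in the appendix. The upper bound uses the following condition.

\begin{definition}[Regular cut]\label{def:regular}
A cut $K$ is \emph{regular} if at least one of the following holds.
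\begin{itemize}
\item The support of $B_J$ is \emph{downward closed}: it contains every subset of each of its members.
\item $\E[B_k\mid B_J]=\hat B_k$ for all $k\in K$.
\end{itemize}
\end{definition}

The cut $[N]$ is always regular. If $\mu$ has downward closed support, then every cut is regular. This holds for any design once each selected client drops out independently with some probability in $(0,1)$. For explicit constants, call a law \emph{$p$-smooth} if it is a mixture of product laws whose inclusion probabilities all lie in $[p,1-p]$, where $0<p\le1/2$. Such a law has full support.

Define
\begin{equation}
\klo_i=\max_v\min_{K}\Gamma_K(v),\quad
\kup_i=\min_{K\text{ regular}}\max_v\Gamma_K(v).
\end{equation}
Projection preserves means, so $r_i^2\le\kappa_i\le\klo_i\le\kup_i$. Throughout, $\lambda=T/\sigma^2$.

\subsection{Privacy Upper Bound}
\subsubsection{Technical Challenges}
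The first challenge is that the clients in $J$ have hidden states, whose conditional laws differ between neighbors. Revealing their participation removes this difficulty. However, it replaces $\hat B_k$ by $\E[B_k\mid B_J]$, whose second moment can be much larger. We must keep their participation hidden and show that they cannot exploit the nonlinear part of this conditional expectation.

The second challenge is that these clients can exchange on the order of $T/\sigma^2$ bits, which is the same order as the privacy loss itself. Charging for that communication in full would lose the leading constant. We show that each bit costs only a vanishing amount, using the following inequality.

\begin{lemma}[Product inequality]\label{lem:product}
Let $\nu$ be a law on $\{0,1\}^J$ with downward closed support. There is $M\ge1$, depending only on $\nu$, with the following property. Let $0<\gamma\le1/2$. Let $B_J^1,\dots,B_J^T$ be an adapted process such that, given the past, $B_J^t$ has law $(1+e_t)\nu$. Here $e_t$ may depend on the past, is orthogonal in $L^2(\nu)$ to all affine functions, and satisfies $|e_t|\le\gamma/M$. Then every $F=\prod_{j\in J}f_j(B_j^1,\dots,B_j^T)$ with $f_j>0$ satisfies
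\[
\|F\|_{1-\gamma}\le\E F\le\|F\|_{1+\gamma},
\]
where $\|F\|_s=(\E_{\nu^{\otimes T}}F^s)^{1/s}$. If $\nu$ is $p$-smooth, one can take $M=128N^2/p$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lemmas}.
\end{IEEEproof}

\subsubsection{The Cut Bound}
\begin{theorem}[Upper bound]\label{thm:upper}
For every design $\mu$ there is a constant $C_\mu$ with the following property. If $\alpha>1$ and $C_\mu\alpha\sigma^{-1/6}\le1$, then for every $T$,
\[
\rho_i(\alpha)\le2\alpha\lambda\big(\kup_i+C_\mu\alpha\sigma^{-1/6}\big).
\]
If $\mu$ is $p$-smooth, one can take $C_\mu=O(N^7/p^3)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:proof}.
\end{IEEEproof}

\begin{remark}
The theorem makes no assumption about the losses, the local optimizer, the dimension, or the size of the state. Its error term is not optimized, and it is small only when $\sigma$ is very large compared with $N$. It identifies a leading constant and is not a numerical accountant for moderate noise.
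\end{remark}

\subsection{Privacy Lower Bound}
\begin{theorem}[Lower bound]\label{thm:lower}
For every design $\mu$ there is a constant $C$ with the following property. If $\sigma\ge1$ and $\lambda\ge C$, there are $i$-neighbors and an event $E$ such that
\begin{align*}
P(E)&\ge1-C\lambda^{-1/5},\\
P'(E)&\le\exp\big(-2\lambda\,[\,\klo_i-C(\lambda^{-1/5}+\sigma^{-2})\,]\big).
\end{align*}
\end{theorem}
\begin{IEEEproof}
Constants in this proof depend only on $\mu$. Fix $v$ attaining $\klo_i$. Run Algorithm~\ref{alg:alarm} with $d=N$, $L=\lceil\lambda^{1/5}\rceil$, and $\tau=\lambda^{-1/5}$. Client $i$ starts calm under $P$ and alarmed under $P'$. Let $E$ be the event that the observer's test passes in every block.

If a block starts with everyone calm, then $\E\|\psi_j-\bar\psi_j\|^2\le(N^2+N\sigma^2)/n$. By Chebyshev's inequality, the probability under $P$ that any test ever fails is at most
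\[
\frac{L(N+1)(N^2+N\sigma^2)}{n\tau^2}=O(\lambda^{-1/5}).
\]

Now work under $P'$. Call a block \emph{quiet} if the observer and all calm clients pass their tests. Condition on the history before a block, and let $K\ni i$ be the alarmed set. During the block,
\[
Y=-\sum_{k=1}^NB_kv_k+2V+\sigma Z,\qquad V=\sum_{k\in K}B_kv_k .
\]
Write $\hat V=\sum_{k\in K}\hat B_kv_k=\sum_{j\in J\cup\{0\}}B_ja_j$ with fixed vectors $a_j$. Put $G=\langle\hat V,Y\rangle$ and $\Gamma=\Gamma_K(v)$. Then
\begin{gather*}
\sum_j\langle a_j,\psi_j\rangle=\frac1n\sum_tG^t,\\
\sum_j\langle a_j,\E\psi_j-\bar\psi_j\rangle=2\E\langle\hat V,V\rangle=2\Gamma .
\end{gather*}
Hence a quiet block has $\frac1n\sum_t(G^t-\E G)\le-2\Gamma+O(\tau)$.

We have $G-\E G=h(B)+\sigma\langle\hat V,Z\rangle$, where $h$ is bounded and has mean zero. Integrating over $Z$ and applying Hoeffding's lemma gives
\[
\E e^{-2(G-\E G)/\sigma^2}=\E e^{2(\|\hat V\|^2-h)/\sigma^2}\le e^{2\Gamma/\sigma^2+O(\sigma^{-4})}.
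\]
The $G^t$ are independent within the block. By Markov's inequality and $\Gamma\ge\klo_i$, the block is quiet with conditional probability at most
\[
q=\exp\Big(-\frac{2n}{\sigma^2}\big[\klo_i-O(\tau+\sigma^{-2})\big]\Big).
\]
On $E$, every block that is not quiet alarms a new client. Thus at least $L-N$ blocks are quiet. A union bound over their positions gives $P'(E)\le L^Nq^{L-N}$. Finally, $(L-N)n/\sigma^2=\lambda(1-O(\lambda^{-1/5}))$ and $N\log L=O(\lambda^{4/5})$.
\end{IEEEproof}

\subsection{The Min-Cut Law}
Call a cut \emph{aligned} if $\E[\hat B_j\hat B_k]\ge0$ for all $j,k\in K$. The cut $\{i\}$ is always aligned.

\begin{theorem}[Min-cut law]\label{thm:law}
Fix $\mu$ and $\delta\in(0,1)$, and let $\sigma\to\infty$ and $\lambda\to\infty$. Then
\[
\klo_i\le\liminf\frac{\epsilon_i(\delta)}{2\lambda}\le\limsup\frac{\epsilon_i(\delta)}{2\lambda}\le\kup_i .
\]
If some cut attaining the minimum in~\eqref{eq:kappa} is regular and aligned, then
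\begin{equation}\label{eq:law}
\epsilon_i(\delta)=(2\kappa_i+o(1))\,T/\sigma^2 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
The lower limit follows from Theorem~\ref{thm:lower} and $\epsilon_i(\delta)\ge\log[(P(E)-\delta)/P'(E)]$. Theorem~\ref{thm:upper} and Lemma~\ref{lem:facts} bound the upper limit by $\alpha\kup_i$ for every fixed $\alpha>1$, and hence by $\kup_i$. For an aligned cut,
\[
\Gamma_K(v)=\sum_{j,k\in K}\E[\hat B_j\hat B_k]\langle v_j,v_k\rangle\le\E\Big(\sum_{k\in K}\hat B_k\Big)^2 .
\]
If this cut is also regular and minimizing, then $\kup_i\le\kappa_i\le\klo_i$.
\end{IEEEproof}

Theorem~\ref{thm:law} gives the long-run rate at which the loss accumulates. The next result holds at a fixed privacy level.

\begin{theorem}[Pairwise independence]\label{thm:pair}
Fix $\mu$, $\alpha>1$, and $\lambda>0$. Let $T\to\infty$ with $\sigma^2=T/\lambda$.
\begin{itemize}
\item If $B_i$ is uncorrelated with every other $B_j$ and the cut $\{i\}$ is regular, then $\rho_i(\alpha)\to2\alpha r_i^2\lambda$, as under Poisson sampling.
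\item If $B_i$ is correlated with some other $B_j$, then $\liminf\rho_i(\alpha)>2\alpha r_i^2\lambda$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Take $d=2$. Let client $i$ always send $(s,0)$, with $s=\pm1$ in the two neighbors. All other updates will have first coordinate zero. Put $A_l=\sum_tY_l^t/(\sigma\sqrt T)$ for the coordinates $l=1,2$. Then $A_1$ converges in law to $\mathcal N(sr_i\sqrt\lambda,1)$. By Lemma~\ref{lem:facts}, $\liminf\rho_i(\alpha)\ge2\alpha r_i^2\lambda$.

In the first case, the cut $\{i\}$ has $\hat B_i=r_i$. Theorem~\ref{thm:upper} then gives the matching upper limit.

In the second case, let $c=\mathrm{Cov}(B_i,B_j)\ne0$, so that $0<r_j<1$. Client $j$ sends zero for $t\le T/2$ and computes
\[
A_3=\frac1{\sigma\sqrt T}\sum_{t\le T/2}(B_j^t-r_j)Y_1^t .
\]
Afterwards it sends $(0,\operatorname{sign}A_3)$. The remaining clients send zero.

Given the cohorts, $(A_1,A_3)$ is Gaussian. Apply the law of large numbers to its conditional mean and covariance. In the limit, $A_3$ is independent of $A_1$ and has law $\mathcal N(sc\sqrt\lambda/2,\,r_j(1-r_j)/2)$. Jointly with these, $A_2$ converges to $(r_j\sqrt\lambda/2)\operatorname{sign}A_3$ plus an independent standard Gaussian.

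The limit law of $(A_1,A_2)$ is therefore a product. Its second factor has a nonzero mean that changes sign with $s$. The divergence between the two limits thus exceeds $2\alpha r_i^2\lambda$, and Lemma~\ref{lem:facts} completes the proof.
\end{IEEEproof}

\section{Evaluation on Sampling Designs}\label{sec:eval}
We now verify the hypothesis of Theorem~\ref{thm:law} for common designs and compute $\kappa_i$. Table~\ref{tab:designs} summarizes the values.

\begin{table}[t]
\caption{The exact constant $\kappa_i$ in~\eqref{eq:law}. The last two rows assume downward closed support.}\label{tab:designs}
\centering
\begin{tabular}{ll}
\toprule
Design & $\kappa_i$\\
\midrule
Any design with constant cohort size & $r_i$\\
Independent clusters of size $k$, rate $r$ & $\min\{r,k^2r^2\}$\\
Pairwise independent & $r_i^2$\\
Exchangeable, nonpositively correlated & Equation~\eqref{eq:exch}\\
\bottomrule
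\end{tabular}
\end{table}

\subsection{Designs for Which the Law Is Exact}
\begin{proposition}\label{prop:designs}
Equation~\eqref{eq:law} holds in each of the following cases.
\begin{enumerate}
\item The cohort size is constant. Then $\kappa_i=r_i$.
\item The clients form clusters of size $k$, and whole clusters are sampled independently with probability $r$. Then $\kappa_i=\min\{r,k^2r^2\}$.
\item The support is downward closed, and either (a) $\mu$ is exchangeable, (b) all covariances between distinct clients are nonpositive, (c) every $r_j\ge1/4$, or (d) $B_i$ is uncorrelated with every other $B_j$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
1) The count $\sum_{k\in K}B_k$ is affine in $B_J$, so it equals its projection. It is at least $B_i$. Hence $\{i\}$ is a regular minimizing cut, with value $r_i$.

2) For $j\in K$, we have $\E[B_j\mid B_J]=B_j$ if the cluster of $j$ meets $J$, and $\E[B_j\mid B_J]=r$ otherwise. Both are nonnegative and affine in $B_J$, so all cuts are regular and aligned. If the cluster of $i$ meets $J$, the value is at least $r$. Otherwise it is at least $k^2r^2$. The smaller of these is attained by $\{i\}$ or by the cluster.

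3) All cuts are regular. In case (a), the predictors $\hat B_k$ for $k\in K$ coincide, so all cuts are aligned.

In case (b), let $\Sigma$ be the covariance matrix. For $j,k\in K$,
\[
\E[\hat B_j\hat B_k]=r_jr_k+\lim_{\eta\downarrow0}\Sigma_{jJ}(\Sigma_{JJ}+\eta I)^{-1}\Sigma_{Jk}.
\]
A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Hence all cuts are aligned.

In case (c), a cut with $|K|\ge2$ has value at least $(r_i+1/4)^2\ge r_i$, while $\{i\}$ has value at most $r_i$. In case (d), the cut $\{i\}$ attains the lower bound $r_i^2$. In both cases $\{i\}$ is minimizing.
\end{IEEEproof}

\begin{remark}
The privacy proof in~\cite{source} charges $3.5r^2\alpha/\sigma^2$ per round for adding or removing one client's records. By Lemma~\ref{lem:chain}, this would give $14r^2\alpha/\sigma^2$ for replacing them. That proof uses only clipping, noise, and fixed-size sampling, so it would apply to every stateful protocol. Case 1) shows that the correct coefficient for this class is $2r$, which exceeds $14r^2$ when $r<1/7$. We do not claim that the particular local training in~\cite{source} attains the worst case.
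\end{remark}

\subsection{Impact of Cohort-Size Variance}
Consider an exchangeable design with downward closed support, $N\ge2$, rate $r\in(0,1)$, and pairwise covariance $-c\le0$. Uniform fixed-size sampling followed by independent dropouts at a common rate is an example. Let $w=r(1-r)$, and let $s^2$ be the variance of the cohort size. We claim that
\begin{equation}\label{eq:exch}
\kappa_i=r^2+\frac{(w-s^2/N)^2}{w+(1-2/N)s^2}.
\end{equation}
Put $D=s^2/N=w-(N-1)c$. By symmetry it suffices to regress on $\sum_{j\in J}B_j$, so a cut of size $k$ has value
\[
k^2r^2+\frac{k^2(N-k)c^2}{D+kc}.
\]
For $k<N$, this is at least its value at $k=1$, because $D+kc\le k(D+c)$ and $k(N-k)\ge N-1$. The value at $k=1$ is at most $r^2+(N-1)c\le N^2r^2$, because $c\le r^2$. So $k=1$ is optimal, which gives~\eqref{eq:exch}.

If $N\ge3$, $r\le1/2$, and $s^2\le Nw/2$, then
\[
\kappa_i=\Theta\Big(r^2+\frac{r^2}{r+s^2}\Big).
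\]
Thus a cohort-size variance of order one already restores the rate $r^2$ up to a constant factor, however large the cohort is.

\subsection{Impact of Higher-Order Dependence}
Let $N\ge3$. Sample the clients other than $i$ by independent fair coins, and sample $i$ exactly when all these coins agree. Flipping all coins preserves $B_i$, so $B_i$ is uncorrelated with each of them. The cut $\{i\}$ is regular, because $B_J$ has full support.

An analysis that reveals the other clients' participation reveals $B_i$ completely and obtains the factor $r_i=2^{2-N}$. Theorem~\ref{thm:pair} shows that the true high-noise factor is $r_i^2$.

\section{Related Work}\label{sec:related}
\subsection{Privacy Amplification by Sampling}
R\'enyi bounds for Poisson and fixed-size sampling appear in~\cite{abadi,mtz,wang}. Lebeda et al.~\cite{lebeda} show that the two schemes can differ substantially under composition, even without state. Bun et al.~\cite{survey} study stratified and cluster sampling for a single release. Feldman et al.~\cite{dummies} treat observable batch sizes, and Dong and \"Ozg\"ur~\cite{dong} optimize the dependence of one record's participation across rounds.

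Choquette-Choo et al.~\cite{matrix} handle outputs that depend on earlier sampling decisions through conditional composition, for matrix mechanisms. The recent work~\cite{memory} shows that shared numerical state in mixed-precision training can defeat independent-step amplification. In our setting all state is local to a client, and the additional leakage comes from dependence in the design.

\subsection{Distributed Testing and Correlated Spaces}
Han~\cite{han} and Shalaby and Papamarcou~\cite{shalaby} show that, under a positivity condition, the optimal exponent of zero-rate distributed testing is attained by checking marginals. Our projections $\hat B_k$ are a local analogue of that result. Algorithm~\ref{alg:alarm} adapts the unanimous-decision forwarding used for testing over relays~\cite{salehkalaibar}. Cut-set bounds are classical~\cite{cover}, and Ling and Scarlett~\cite{ling} give max-flow bounds on error exponents for sending a few bits through a network.

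The role of pairwise independence recalls Mossel's invariance principle~\cite{mossel}. The proof of Lemma~\ref{lem:product} follows the tensorization argument for forward and reverse hypercontractivity~\cite{mos}, tools also used for converse bounds in information theory~\cite{liu}. Its alternating squares are the basic moves for contingency tables~\cite{diaconis}.

The closest privacy works are~\cite{lebeda,matrix,memory}, and our results differ from them in three ways. 1) We take the worst case over all stateful local rules. 2) We treat general designs on the set of clients, and obtain the exact leading constant for the families in Proposition~\ref{prop:designs}. 3) Our upper bound keeps the participation of the other clients hidden, which is what allows it to depend on second moments only.

\section{Conclusion}\label{sec:conclusion}
We have bounded the high-noise privacy loss of stateful FL by cuts in the second-moment structure of the sampling design. The bounds give an exact long-run constant for the main families of designs. Under a regularity condition, they also identify pairwise independence as the requirement for full amplification. Three questions remain open: whether regularity can be dropped, what the exact constant is when $\klo_i<\kup_i$, and what replaces the min-cut law when the noise is moderate relative to the population.

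\newpage
\onecolumn
\appendices
\section{Proof of the Upper Bound}
\subsection{Notation}
A \emph{product function} on $\{0,1\}^J$ has the form $g(b)=\prod_{j\in J}g_j(b_j)$ with every $g_j>0$. Its \emph{contrasts} are
\[
d_j=\frac{|g_j(1)-g_j(0)|}{g_j(1)+g_j(0)}\in[0,1).
\]
Suppose $\nu$ is written as a mixture of product laws $\nu_W$, indexed by a random variable $W$. We write $\|g\|_{s,W}=(\E_{\nu_W}g^s)^{1/s}$, which equals $\prod_j\|g_j\|_{s,W}$. The symbol $\lesssim$ hides absolute constants.

\subsection{Useful Lemmas}\label{app:lemmas}
\begin{lemma}[Two-point inequality]\label{lem:two}
Let $g>0$ be a function of one bit, with contrast $d$. Suppose both values of the bit have probability at least $p$, and let $0<\gamma\le1/2$. Then
\[
\|g\|_{1+\gamma}\ge\Big(1+\frac{p\gamma d^2}{32}\Big)\E g,\qquad
\|g\|_{1-\gamma}\le\Big(1-\frac{p\gamma d^2}{32}\Big)\E g .
\]
\end{lemma}
\begin{IEEEproof}
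Normalize $\E g=1$. Then $|g(1)-g(0)|\ge d$, so one of the two values is at distance at least $d/2$ from $1$. For $s=1\pm\gamma$, let $\phi(x)=\pm(x^s-1-s(x-1))$. This function is convex, with $\phi(1)=\phi'(1)=0$. On $[1/2,3/2]$, its second derivative is at least $2\gamma/3$ for $s=1+\gamma$ and at least $\gamma/4$ for $s=1-\gamma$. Hence
\[
\E g^{1+\gamma}\ge1+p\gamma d^2/12,\qquad \E g^{1-\gamma}\le1-p\gamma d^2/32 .
\]
Take the powers $1/s$. For the first inequality, use $(1+x)^{1/s}\ge(1+x)^{2/3}\ge1+x/2$ on $[0,1]$. For the second, use $x^{1/s}\le x$ on $[0,1]$.
\end{IEEEproof}

\begin{lemma}[One round]\label{lem:one}
Let $\nu$ have downward closed support. There are $M\ge1$ and a representation of $\nu$ as a mixture of product laws $\nu_W$ with the following property. If $0<\gamma\le1/2$, if $e$ is orthogonal in $L^2(\nu)$ to all affine functions, and if $|e|\le\gamma/M$, then every product function $g$ satisfies
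\[
\E_W\|g\|_{1-\gamma,W}\le\E_\nu[(1+e)g]\le\E_W\|g\|_{1+\gamma,W}.
\]
If $\nu$ is $p$-smooth, one can take $M=128N^2/p$.
\end{lemma}
\begin{IEEEproof}
It suffices to show that $|\E_\nu[eg]|$ is at most each of the two \emph{gaps} $\E_W\|g\|_{1+\gamma,W}-\E_\nu g$ and $\E_\nu g-\E_W\|g\|_{1-\gamma,W}$. By monotonicity of norms, every component of the mixture contributes a nonnegative amount to each gap.

\emph{Smooth laws.} Use the given mixture and let $d=\max_jd_j$. Lemma~\ref{lem:two}, applied to a coordinate attaining $d$, shows that both gaps are at least $p\gamma d^2\E_\nu g/32$. It remains to show that
\[
|\E_\nu[eg]|\le4N^2d^2\|e\|_\infty\E_\nu g .
\]
This is immediate if $d\ge1/(2N)$. Otherwise, rescale $g$ so that it equals $\prod_j(1\pm d_j)$, where each sign depends on $b_j$. Then $g\ge1-Nd\ge1/2$. Moreover, $g$ differs from an affine function by at most $(1+d)^N-1-Nd\le(Nd)^2$. Since $e$ is orthogonal to that affine function, the bound follows.

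\emph{Downward closed support.} A \emph{square} is a family $\square=\{A,\,A\cup\{j\},\,A\cup\{k\},\,A\cup\{j,k\}\}$ in the support, with distinct $j,k\notin A$. Let
\[
\partial_\square h=h(A)-h(A\cup\{j\})-h(A\cup\{k\})+h(A\cup\{j,k\}).
\]
If $\partial_\square h=0$ for every square, then $h$ is affine on the support. To see this, subtract the affine function that agrees with $h$ on the empty set and on the singletons in the support. The difference vanishes by induction on the size of the set.

The functional $h\mapsto\E_\nu[eh]$ therefore vanishes on the common kernel of the $\partial_\square$, so it is a linear combination $\sum_\square c_\square\partial_\square$. The spaces are finite dimensional, so we can choose $|c_\square|\le C_1\|e\|_\infty$ with $C_1$ depending only on $\nu$. For a product function, $|\partial_\square g|=4d_jd_k\bar g_\square$, where $\bar g_\square$ is the average of $g$ over the square. Hence
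\[
|\E_\nu[eg]|\le4C_1\|e\|_\infty\sum_\square d_jd_k\bar g_\square .
\]
Choose $w>0$ so small that $\nu-w\sum_\square\mathrm{Unif}(\square)$ is a nonnegative measure, and write this remainder as a sum of point masses. This represents $\nu$ as a mixture of product laws. By Lemma~\ref{lem:two} with $p=1/2$, both gaps are at least $(w\gamma/64)\sum_\square d_jd_k\bar g_\square$. So $M=\max\{1,256C_1/w\}$ suffices.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:product}]
Let $W^1,\dots,W^T$ be independent copies of the variable $W$ from Lemma~\ref{lem:one}, independent of the process. Let $s=1\pm\gamma$. Define $G_{j,t}(b_j^1,\dots,b_j^t;W^{>t})$ as the $L^s$ norm of $f_j$ over its last $T-t$ arguments. These arguments are drawn independently from the $j$th marginals of $\nu_{W^{t+1}},\dots,\nu_{W^T}$. Put
\[
U_t=\E_{W^{>t}}\prod_{j\in J}G_{j,t}(B_j^1,\dots,B_j^t;W^{>t}).
\]
Fix the past before round $t$ and the value of $W^{>t}$. The product above is then a product function of $B_J^t$, and its $\|\cdot\|_{s,W^t}$ norm is $\prod_jG_{j,t-1}$. Apply Lemma~\ref{lem:one} and average over $W^{>t}$. This shows that $U_t$ is a supermartingale for $s=1+\gamma$ and a submartingale for $s=1-\gamma$.

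Finally, $U_T=F$ and
\[
U_0=\E_{W^1,\dots,W^T}\big(\E_{\nu_{W^1}\otimes\dots\otimes\nu_{W^T}}F^s\big)^{1/s}.
\]
By Jensen's inequality, $U_0\le\|F\|_s$ for $s>1$ and $U_0\ge\|F\|_s$ for $s<1$.
\end{IEEEproof}

\subsection{Detailed Proof}\label{app:proof}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Fix a regular cut $K$ attaining $\kup_i$ and a pair of $i$-neighbors. By joint convexity, we may condition on the private seeds and assume that all rules are deterministic. Let $\nu$ be the law of $B_J$. If its support is downward closed, take $M$ from Lemma~\ref{lem:product}, and otherwise take $M=1$. Put
\[
\Lambda=N\max\Big\{1,\ \max_{k\in K}\|B_k-\hat B_k\|_{L^\infty(\mu)}\Big\},\qquad
\eta=\sigma^{-1/6},\qquad \gamma=2M\Lambda\sigma^{-1/2}.
\]
We take $C_\mu=c_0M\Lambda^3$ for a large absolute constant $c_0$, maximizing over $i$ if necessary. The hypothesis $C_\mu\alpha\sigma^{-1/6}\le1$ then gives
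\begin{equation}\label{eq:conditions}
\eta\le\tfrac12,\qquad \sigma\ge40\alpha\Lambda,\qquad 8\alpha\gamma/\eta\le1 .
\end{equation}

\medskip\noindent\emph{Step 1: Splitting the noise.}
Let $\sigma_1^2=\eta\sigma^2/N$ and $\sigma_0^2=\sigma^2-|J|\sigma_1^2$. Then $\sigma_0^2\ge(1-\eta)\sigma^2$, and in particular $\sigma_0\ge\sigma/2$. Using independent standard Gaussians, generate $Y^t=X^t+\sum_{j\in J}Y_j^t$ from
\[
X^t=\sum_{k\in K}B_k^tu_k^t+\sigma_0Z_0^t,\qquad Y_j^t=B_j^tu_j^t+\sigma_1Z_j^t\quad(j\in J).
\]
The rules still see only the sums $Y^t$. By data processing, it suffices to compare the laws of the refined transcript $y=(X^t,(Y_j^t)_{j\in J})_{t\le T}$. We again call these laws $P$ and $P'$. Let $R$ be the law of $y$ when all clients in $K$ send zero. Since $i\in K$, the law $R$ is the same for both neighbors.

We define a hybrid law $\tilde P$ for the first protocol. Given the full past, including the cohorts, the vectors $u_k=u_k^t$ are fixed. For $z\in\R^d$, let $\xi_k=\langle u_k,z\rangle$, and let $[\xi_k]$ be its truncation to $[-\sqrt\sigma,\sqrt\sigma]$. Put
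\[
e_z(b)=\frac1{\sigma_0}\sum_{k\in K}\big(b_k-\hat B_k(b)\big)[\xi_k].
\]
On the support of $\mu$ we have $|e_z|\le\Lambda\sqrt\sigma/\sigma_0\le\gamma/M\le1/2$. By the definition of $\hat B_k$, the function $e_z$ is orthogonal in $L^2(\mu)$ to every affine function of $B_J$. In particular, $(1+e_z)\mu$ is a probability law.

In each round of the hybrid, draw $z\sim\mathcal N(0,I_d)$, set $X^t=\sigma_0z$, and draw $B^t$ from $(1+e_z)\mu$. Then draw the $Y_j^t$ as before. Define $\tilde P'$ in the same way for the second protocol. We will chain through $P,\tilde P,R,\tilde P',P'$.

\medskip\noindent\emph{Step 2: Comparing $P$ and $\tilde P$.}
We compare full histories, one round at a time. Let $U=\sum_{k\in K}b_ku_k$ and $\hat U=\sum_{k\in K}\hat B_k(b)u_k$. The conditional log-likelihood ratio of the real round with respect to the hybrid round is
\[
\ell=\frac{\langle U,z\rangle}{\sigma_0}-\frac{\|U\|^2}{2\sigma_0^2}-\log(1+e_z).
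\]
Let $1<\beta\le4\alpha$ and $\theta\in\{\beta,1-\beta\}$. The function $x\mapsto e^{\theta x}-1-\theta(e^x-1)$ vanishes at zero and has derivative $\theta(e^{\theta x}-e^x)$. It is therefore at most $\frac12\beta(\beta-1)x^2e^{\beta|x|}$. Since $e^\ell$ has mean one under the hybrid, the conditional divergences of order $\beta$ in both directions are at most
\begin{equation}\label{eq:round}
\frac\beta2\,\E_0\big[(1+e_z)\,\ell^2e^{\beta|\ell|}\big],
\end{equation}
where $\E_0$ denotes expectation over independent $b\sim\mu$ and $z\sim\mathcal N(0,I_d)$.

Put $\zeta=1+\frac1N\sum_{k\in K}|\xi_k|$. Each $\xi_k$ is a centered Gaussian of variance at most one, so $\E_0e^{2\zeta}\lesssim1$ by Jensen's inequality. Using $\sigma_0\ge\Lambda\ge N$ and $|\log(1+e_z)|\le2|e_z|$, we have $|e_z|\le\Lambda\zeta/\sigma_0$ and $|\ell|\le4\Lambda\zeta/\sigma_0$. By~\eqref{eq:conditions}, $5\beta\Lambda\le\sigma_0$, so
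\[
(1+e_z)e^{\beta|\ell|}\le e^{5\beta\Lambda\zeta/\sigma_0}\le1+\frac{5\beta\Lambda\zeta}{\sigma_0}e^{\zeta}.
\]
The expectation in~\eqref{eq:round} is thus at most $\E_0\ell^2+O(\alpha\Lambda^3\sigma^{-3})$. Next,
\[
\ell-\frac{\langle\hat U,z\rangle}{\sigma_0}
=\frac1{\sigma_0}\sum_{k\in K}(b_k-\hat B_k)(\xi_k-[\xi_k])-\frac{\|U\|^2}{2\sigma_0^2}+e_z-\log(1+e_z).
\]
Since $|\xi_k-[\xi_k]|\le\xi_k^2/\sqrt\sigma$ and $|e_z-\log(1+e_z)|\le e_z^2$, the right side has $L^2$ norm $O(\Lambda^2\sigma^{-3/2})$. Both terms on the left have $L^2$ norm $O(\Lambda/\sigma)$.

The vectors $u_k$ span at most $N$ dimensions, so $\E_0\langle\hat U,z\rangle^2=\E\|\hat U\|^2\le\kup_i$. Hence $\E_0\ell^2\le\kup_i/\sigma_0^2+O(\Lambda^3\sigma^{-5/2})$. These bounds hold for every past. Composition and data processing give
\begin{equation}\label{eq:outer}
\max\big\{\Delta_{4\alpha}(P,\tilde P),\ \Delta_{4\alpha}(\tilde P,P)\big\}
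\le\frac\lambda2\Big(\frac{\kup_i}{1-\eta}+O(\alpha\Lambda^3\sigma^{-1/2})\Big).
\end{equation}

\medskip\noindent\emph{Step 3: Comparing $\tilde P$ and $R$.}
Let $\mathcal G$ be the law of $y$ when all updates are zero. Fix $y$. For $j\in J$, the update $u_j^t$ is now a function of $B_j^1,\dots,B_j^{t-1}$ alone. Define
\[
F_y=\prod_{j\in J}f_j,\qquad
f_j=\prod_{t=1}^T\exp\Big(B_j^t\,\frac{2\langle u_j^t,Y_j^t\rangle-\|u_j^t\|^2}{2\sigma_1^2}\Big).
\]
Each $f_j$ is a positive function of the indicators of client $j$ alone.

Sum the joint densities over the cohorts. The density of $R$ with respect to $\mathcal G$ is $a(y)=\|F_y\|_1$, with norms taken under $\nu^{\otimes T}$. The density of $\tilde P$ is $\tilde a(y)=\E F_y$, where the cohorts are drawn successively from $(1+e_{X^t/\sigma_0})\mu$ with $y$ held fixed.

In this process, the conditional law of $B_J^t$ is $(1+e_t)\nu$, where $e_t=\E_\mu[e_{X^t/\sigma_0}\mid B_J]$. The function $e_t$ depends on $y$ and the earlier cohorts. It is bounded by $\gamma/M$ and is orthogonal to all affine functions. If the support of $\nu$ is downward closed, Lemma~\ref{lem:product} gives
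\begin{equation}\label{eq:sandwich}
\|F_y\|_{1-\gamma}\le\tilde a(y)\le\|F_y\|_{1+\gamma}.
\end{equation}
In the other case of Definition~\ref{def:regular}, $e_t=0$. Then $\tilde a=a$, and~\eqref{eq:sandwich} holds as well.

Let $Q(y)=\|F_y\|_2/\|F_y\|_1\ge1$. H\"older's inequality gives
\[
\|F_y\|_{1+\gamma}\le a\,Q^{2\gamma/(1+\gamma)},\qquad
\|F_y\|_{1-\gamma}\ge a\,Q^{-2\gamma/(1-\gamma)} .
\]
Hence $|\log(\tilde a/a)|\le4\gamma\log Q$ for every $y$.

For fixed cohorts, $u_j^t$ depends only on the earlier part of $y$. Integrating the rounds in reverse order gives $\E_{\mathcal G}F_y^2\le\exp(|J|T/\sigma_1^2)$. Therefore
\[
\E_RQ=\E_{\mathcal G}\|F_y\|_2\le\exp\Big(\frac{|J|T}{2\sigma_1^2}\Big)\le\exp\Big(\frac{N^2\lambda}{2\eta}\Big).
\]
For real $\theta$ with $4\gamma|\theta|\le1$, Jensen's inequality now gives $\E_R(\tilde a/a)^\theta\le\exp(2\gamma|\theta|N^2\lambda/\eta)$. By~\eqref{eq:conditions}, we may take $\theta=\beta$ and $\theta=1-\beta$ for every $2\le\beta\le2\alpha/\eta$. Orders below two are covered by monotonicity. We obtain
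\begin{equation}\label{eq:inner}
\max\big\{\Delta_{2\alpha/\eta}(\tilde P,R),\ \Delta_{2\alpha/\eta}(R,\tilde P)\big\}\le\frac{4\gamma N^2\lambda}{\eta}.
\end{equation}

\medskip\noindent\emph{Step 4: Combining the bounds.}
The bounds~\eqref{eq:outer} and~\eqref{eq:inner} also hold for the second protocol. Apply Lemma~\ref{lem:chain} to $P,\tilde P,R,\tilde P',P'$ with weights $\frac2{1-\eta},\frac2\eta,\frac2\eta,\frac2{1-\eta}$. Since $2/(1-\eta)\le4$, this gives
\[
\Delta_\alpha(P,P')\le2\lambda\Big(\frac{\kup_i}{(1-\eta)^2}+O(\alpha\Lambda^3\sigma^{-1/2})+\frac{8\gamma N^2}{\eta^2}\Big).
\]
We have $\kup_i\le N^2$, because projection does not increase the $L^2$ norm. Also $(1-\eta)^{-2}\le1+6\eta$ and $\gamma/\eta^2=2M\Lambda\sigma^{-1/6}$. The right side is therefore at most $2\lambda(\kup_i+c_0\alpha M\Lambda^3\sigma^{-1/6})$, which is the claimed bound.

Finally, suppose $\mu$ is $p$-smooth. Then so is $\nu$, and $M=128N^2/p$. Conditioning on the mixture component shows that the covariance matrix of $B_J$ is at least $(p/2)I$. Write $\hat B_k=r_k+\langle x,B_J-r_J\rangle$. Its variance is at most $1/4$, so $\|x\|^2\le1/(2p)$. Thus $|B_k-\hat B_k|\le1+\sqrt{N/(2p)}$ and $\Lambda\lesssim N^{3/2}p^{-1/2}$. This gives $C_\mu\lesssim N^{13/2}p^{-5/2}\le N^7/p^3$.
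\end{IEEEproof}

\end{document}
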